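# A Sharp Threshold for Solving Lipschitz Feasibility Problems with a Nonconvex Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized gradient methods of Butnariu and Mehrez solve systems of inequalities whose envelope $f$ is convex. We replace convexity by the requirement that $f$ be $M$-Lipschitz on $\mathbb R^n$ and that its generalized gradients at infeasible points have norm at least $1$. For $M^2=1+(c/\ln n)^2$, we find the value of $c$ at which halving the residual becomes intractable for randomized methods using local information. It is $c_*=2\pi\omega=7.537\ldots$, where $\omega\tanh\omega=1$. For fixed $c<c_*$ and large $n$, polynomially many values of $f$ suffice. For fixed $c>c_*$, at least $\exp(n^{1-c_*/c-o(1)})$ queries are needed, even when the solution set is a ball.

**Keywords:** Lipschitz feasibility problem, generalized gradient method, oracle complexity, Polyak–Łojasiewicz inequality, randomized smoothing.

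## 1. Introduction

Given finitely many locally Lipschitz functionals $f_i$ on $\mathbb R^n$, the *feasibility problem* asks for a point satisfying

$$f_i(x)\le 0,\qquad (i\in I).\tag{1}$$

Its *envelope* is $f=\max_i f_i$, and its solution set is $C=\{f\le0\}$. Butnariu and Mehrez [2] studied the iteration

$$x^{k+1}=x^k-\lambda_kM^{-2}\max(0,f(x^k))\,\nu^k,\tag{2}$$

with $1\le\lambda_k\le2$. Here $M$ is a Lipschitz constant of $f$, and $\nu^k$ is a convex combination of Clarke generalized gradients [4] of the functionals attaining the maximum at $x^k$. They proved convergence to a solution when $C$ has interior points, those functionals are regular at the iterates, and $f$ is convex. They also announced that the convexity requirement can be weakened at little cost [2, Section 5.5(c)].

We determine this cost for one natural substitute. If a convex $f$ takes a negative value and $C$ is bounded, then the subgradients of $f$ outside $C$ are bounded away from zero. We retain only this property and Lipschitz continuity. After scaling, the hypothesis is

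$$f\text{ is }M\text{-Lipschitz},\qquad \|\xi\|\ge1\ \text{ whenever }f(x)>0\text{ and }\xi\in\partial f(x).\tag{3}$$

Thus there are no infeasible stationary points. For $M=1$, the functional $\max(0,f)$ is the distance to $C$, and one step of (2) with $\lambda_k=1$ and $\nu^k=\nabla f(x^k)$ solves the problem. The question is how far $M$ may exceed $1$.

Theorems 1 and 2 answer this question, including the leading constant. Polynomial query complexity ends at

$$M-1\sim\frac{2\pi^2\omega^2}{\ln^2n}=\frac{28.4\ldots}{\ln^2 n},\qquad \omega\tanh\omega=1.$$

Section 5 shows that (2) itself can cycle for every $M>1$, whereas a randomly perturbed version converges in part of the tractable range.

The closest earlier lower bounds are those of Kornowski and Shamir [13] and of Kornowski, Padmanabhan and Shamir [12]. They are exponential in $n$, apply to randomized methods, and allow functionals whose nearly stationary points are all global minimizers. In those examples, the ratio between the Lipschitz constant and the gradient lower bound is a fixed constant well above $1$.

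For smooth $f$, condition (3) gives upper and lower Polyak–Łojasiewicz inequalities for $\max(0,f)^2$. Guille-Escuret et al. [8] obtain a convergence rate under this pair of inequalities by also assuming star-convexity. Li and Risteski [14] find a threshold for a different class, the uniformly perturbed convex functions. We know of no earlier determination of the threshold under (3), even in order of magnitude.

Several of our tools have precedents. The slow logarithmic turning permitted by a small distortion goes back to John [9]. Revealing one level of a random construction per query is the usual chain argument, as in [3]. The upper bound combines randomized smoothing [5], an energy increment argument of the kind used in [7], and a matrix exponential update [15].

## 2. Statement of results

Write $M=\sqrt{1+a^2}$, and let $\mathcal F_n(a)$ be the class of functionals on $\mathbb R^n$ satisfying (3). A *query* at $x$ returns the germ of $f$ at $x$, and hence its value, its generalized gradient and all existing derivatives. A method chooses its queries adaptively, anywhere in $\mathbb R^n$, starting at $0$.

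Let $N(n,a)$ be the least $T$ with the following property. Some randomized method making at most $T$ queries will, for every $f\in\mathcal F_n(a)$ with $f(0)>0$, query a point with $f(x)\le f(0)/2$ with probability at least $1/2$. A lower bound on $N(n,a)$ is also a lower bound for solving (1), already with one inequality.

Let $\omega=1.1996\ldots$ be the positive root of $\omega\tanh\omega=1$, and put $c_*=2\pi\omega$.

**THEOREM 1.** *For every $c>c_*$ there is $a_0>0$ such that*

$$N(n,a)>\tfrac15\exp\big(ne^{-c/a}\big),\qquad (n\ge1,\ 0<a\le a_0).\tag{4}$$

*This remains true for functionals whose solution set is a ball of radius $1/2$ centered on the unit sphere, and which are $C^\infty$ away from its center and convex near the center.*

**THEOREM 2.** *For every $c\in(0,c_*)$ there are $p$ and $n_0$ such that $N(n,c/\ln n)\le n^p$ for $n\ge n_0$. The method uses only values of $f$.*

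Applying Theorem 1 with constants decreasing to $c_*$ gives

$$N(n,c/\ln n)\ge\exp\big(n^{1-c_*/c-o(1)}\big)\qquad\text{for fixed }c>c_*.$$

The constant can be understood as follows. At each scale $r$, the functional is nearly affine, and its direction of growth can turn by about $a/\omega$ per unit of $\ln r$. Random sampling compares scales differing by a factor $\sqrt n$. To stay hidden at all scales, the direction must travel through two right angles within that factor. The threshold is therefore $(a/\omega)\ln\sqrt n=\pi$.

## 3. Proof of Theorem 1

We first turn a gradient through a right angle while nearly preserving its length. The following lemma is the infinitesimal form of this operation.

**LEMMA 1.** *For every sufficiently large $K$ there is a $C^\infty$ function $\psi(t,y,z)$ on $\mathbb R\times\mathbb R\times\mathbb R^4$ that vanishes outside the ball of radius $2K$ about $0$, equals $Ky-K^2t/2$ on the ball of radius $e^{-K}/(2K)$, and satisfies*

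$$-\omega^2-O(1/K)\le2\psi_t+\psi_y^2\le O(1/K).\tag{5}$$

*Proof.* Define

$$p(y,z)=\min\Big\{K,\ \ln^+\frac1{\max(|y|,\|z\|)}\Big\},\qquad \varphi(0,y,z)=\int_0^yp(s,z)\,ds.$$

The function $p$ is continuous. The integral is bounded by $1$ in absolute value, odd and $K$-Lipschitz in $y$, and $1$-Lipschitz in $z$. Extend it by the Hopf–Lax formula

$$\varphi(t,y,z)=\min_s\Big[\varphi(0,s,z)+\frac{(y-s)^2}{2t}\Big],\qquad(t>0),$$

and by $\varphi(-t,-y,z)=-\varphi(t,y,z)$. Then $\varphi$ is Lipschitz and $|\varphi|\le1$. Every minimizer satisfies $(y-s)/t=p(s,z)$ and $(y-s)^2\le4t$. At points of differentiability with $t>0$ we have $\varphi_y=p(s,z)$. Also, $2\varphi_t+\varphi_y^2=0$ almost everywhere.

Suppose that $s_1<s_2$ are minimizers at one point. Suppress $z$ and write $p(s_1)-p(s_2)=2d>0$. We claim that $d\le\omega$.

Equality of the two minimum values says that $q=p-p(s_2)$ has mean $d$ on $[s_1,s_2]$. The function $p$ is even, nonincreasing in $|s|$, and $1$-Lipschitz in $\ln|s|$. Hence $s_2>|s_1|$. Rescale $s$ so that $s_2=1$, and put $\sigma=|s_1|$. Then $\sigma\le e^{-2d}$ and

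$$q(s)\le\min\{2d,\ln(1/|s|)\}+\ln^+(\sigma/|s|),\qquad(0<|s|\le1).$$

If $s_1>0$, averaging gives $d\le1<\omega$. Otherwise, integration gives

$$d(1+\sigma)\le1-e^{-2d}+\sigma+\sigma(2d+1).$$

Consequently $d\le1+(d+1)e^{-2d}$, which is $d\tanh d\le1$. This proves the claim.

Minimizers depend upper semicontinuously on the point, and they approach $y$ as $t\to0$. Thus every point has a neighborhood on which $\varphi_y$ lies almost everywhere in an interval of length $2\omega+2/K$. Let $\tilde\varphi$ be the convolution of $\varphi$ with an even mollifier of sufficiently small support. The quantity $2\tilde\varphi_t+\tilde\varphi_y^2$ is minus the variance of $\varphi_y$ under the mollifier. It therefore lies in $[-(\omega+1/K)^2,0]$ on the ball of radius $2K$.

Outside the ball of radius $K-1$ we have $\varphi_y^2\le8/K$ almost everywhere. For $|t|\ge K/2$ this follows from $(y-s)^2\le4|t|$. Otherwise $\|z\|\ge1$ or $|y|\ge K/2$, and $p$ vanishes at the minimizers.

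Let $\psi$ be $\tilde\varphi$ times a cutoff that equals $1$ on the ball of radius $K$, vanishes outside the ball of radius $2K$, and has gradient $O(1/K)$. Then (5) holds. Finally, $\varphi=Ky-K^2t/2$ wherever $|y|+K|t|\le e^{-K}$ and $\|z\|\le e^{-K}$, which gives the required behavior near $0$. □

**LEMMA 2.** *Let $\omega'>\omega$ and $\delta=e^{-\pi\omega'/(2a)}$. There is $\varepsilon=\varepsilon(\omega')>0$ such that, for all small $a$, some $C^\infty$ function $\Phi$ of $X=(u,v,z)\in\mathbb R^6$ equals $u$ for $\|X\|\ge1$, equals $v$ for $\|X\|\le\delta$, and satisfies*

$$1-(1-2\varepsilon)a^2\le\Phi_u^2+\Phi_v^2\le1+\varepsilon a^2,\qquad\|\nabla_z\Phi\|=O(a^2).\tag{6}$$

*The implied constant depends only on $\omega'$.*

*Proof.* Choose $\omega_1\in(\omega,\omega')$ and put $3\varepsilon=1-\omega^2/\omega_1^2$. For a large fixed $K$, set

$$H=\Big\lceil\frac{\pi\omega_1}{2Ka}\Big\rceil,\qquad\phi=\frac\pi{2H},\qquad b=\frac\phi K\sim\frac a{\omega_1},\qquad\lambda=\frac{e^{-K}}{10K^3}.$$

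Add to $\psi$ the preceding cutoff times a linear function with coefficients $O_K(b^2)$, so that on the small ball

$$\psi=b^{-2}(\cos\phi-1)t+b^{-1}(\sin\phi)y.$$

This changes (5) by $O_K(b^2)$. Define

$$u_i=u\cos i\phi+v\sin i\phi,\qquad v_i=-u\sin i\phi+v\cos i\phi,$$

$$Q_i=\lambda^{-i}(u_i,v_i/b,z),\qquad\Psi=u+\sum_{i=0}^{H-1}b^2\lambda^i\psi(Q_i).$$

We have $\|Q_i\|\le2K\lambda\|Q_{i+1}\|$. Hence $\|Q_{i+1}\|\le2K$ puts $Q_i$ inside the small ball, where the $i$th summand equals $u_{i+1}-u_i$. By telescoping, $\Psi$ coincides near each point with $u$ or with one of the functions $u_i+b^2\lambda^i\psi(Q_i)$. For the latter,

$$\Psi_u^2+\Psi_v^2=1+b^2(2\psi_t+\psi_y^2)+O_K(b^4),\qquad\|\nabla_z\Psi\|=O_K(b^2).$$

Thus $\Phi(X)=\Psi(2KX)/(2K)$ satisfies (6) when $K$ is large and then $a$ is small. It equals $u$ for $\|X\|\ge1$, and it equals $u_H=v$ for $\|X\|\le b\lambda^H$. With the same order of choices,

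$$-\ln(b\lambda^H)=H\big(K+\ln(10K^3)\big)+\ln(1/b)\le\pi\omega'/(2a).\qquad\square$$

Fix $\omega'\in(\omega,c/2\pi)$, a small $a$, and an integer $T\ge1$. Implied constants in the rest of this section depend only on $\omega'$. Put $\ell_k=(a\delta)^k$ and $L_k=a^{-4}\ell_k$.

Choose $x^*$ uniformly from $\{\pm n^{-1/2}\}^n$ and $\xi_1,\dots,\xi_T$ uniformly from $[0,2\pi]^n$, all independently. Set

$$v_0(x)=\langle x^*,x\rangle,\qquad v_k(x)=\frac{\sqrt2L_k}{n}\sum_{j=1}^n\sin\Big(\frac{\sqrt n\,x_j}{L_k}+\xi_{kj}\Big).$$

For $k\ge1$ we have $\|\nabla v_k\|\le\sqrt2$ and $\|\nabla^2v_k\|\le\sqrt2/L_k$. At most points, we shall replace $v_0$ by $v_1$, then $v_1$ by $v_2$, and so on.

Take a smooth $\chi$ with $\chi=0$ on $[0,1/2]$, $\chi=2$ on $[1,\infty)$, and $0\le\chi'\le5$. Let $\hat x=x/\sqrt{1+\|x\|^2}$. Starting from $X_0=0$, define

$$z_k=\Big(\frac{\|\nabla v_k\|^2-1}{a^3},\ \frac{\langle\nabla v_k,\nabla v_{k-1}\rangle}{a^3},\ \frac{\langle\nabla v_k,\hat x\rangle}{a^3},\ \chi\big(\|X_{k-1}\|/\delta\big)\Big),$$

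$$X_k=(v_{k-1}/\ell_k,\ v_k/\ell_k,\ z_k),\qquad V=v_0+\sum_{k=1}^T\big(\ell_k\Phi(X_k)-v_{k-1}\big).$$

Finally, put $U=(1-\frac12\chi(a^3\|x\|))V$ and

$$h=1+\|x\|^2-2U,\qquad f=\sqrt{1+(1-\tfrac32\varepsilon)a^2}\,\big(\sqrt h-\tfrac12\big).\tag{7}$$

**LEMMA 3.** *For every outcome, $f\in\mathcal F_n(a)$, and $f$ has the additional properties stated in Theorem 1, with center $x^*$.*

*Proof.* Induction gives $\|Dz_k\|=O(a/\ell_k)$ and $\|DX_k\|\le3/\ell_k$. Indeed, the first three coordinates of $z_k$ have gradients $O(a^{-3}/L_k)$. The last has gradient at most $15/(\delta\ell_{k-1})=15a/\ell_k$.

The last coordinate also ensures that $\|X_k\|\le1$ implies $\|X_{k-1}\|<\delta$. Thus $V=v_0$ outside $\Omega=\{\|X_1\|\le1\}$.

At a point of $\Omega$, let $k$ be the largest index with $\|X_k\|\le1$. By telescoping, $V=\ell_k\Phi(X_k)$ nearby, so

$$\nabla V=\Phi_u\nabla v_{k-1}+\Phi_v\nabla v_k+O(a^3).$$

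Up to errors $O(a^3)$, the two gradients on the right are orthonormal and orthogonal to $\hat x$. This follows from the bounds on $z_k$ and $z_{k-1}$; for $k=1$, use also $|v_0|\le\ell_1$. Hence, on $\Omega$,

$$|v_0|\le\ell_1,\qquad|V|\le2\ell_1,\qquad\langle\nabla V,\hat x\rangle=O(a^3),\tag{8}$$

and $\|\nabla V\|^2$ lies within $O(a^3)$ of the interval in (6).

Now use the identity

$$\|\nabla\sqrt h\|^2=1+\frac{\|\nabla U\|^2-1-2(\langle x,\nabla U\rangle-U)}h.$$

There are three cases.

- If $\|x\|\ge a^{-3}/2$, then $\|\nabla U\|=O(1)$ and $|U|\le\|x\|+1$. Thus $h\ge\|x\|^2/2$, and the fraction is $O(a^3)$.
- At the remaining points outside $\Omega$, we have $h=\|x-x^*\|^2$.
- At the remaining points of $\Omega$, we have $h\ge(1-4\ell_1)(1+\|x\|^2)$. By (8), $\|\nabla\sqrt h\|^2$ lies within $O(a^3)$ of the interval in (6).

The normalization in (7) therefore gives $1\le\|\nabla f\|^2\le1+a^2$ away from $x^*$. In the first and third cases, both $h$ and $\|x-x^*\|^2$ exceed $1/2$. The other assertions follow. □

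Call $x$ *$k$-typical* if $\|X_j(x)\|<\delta/2$ for $1\le j\le k$. This event depends only on $x^*,\xi_1,\dots,\xi_k$. It occurs if the first five coordinates of each of these $X_j$ are smaller than $\delta/5$ in absolute value, because the sixth coordinates then vanish by induction.

Fix $x$ with $\|x\|\le a^{-3}$. Each of those five coordinates is a sum of $n$ independent centered variables. For the mixed inner product, this holds after conditioning on the preceding level. The squared bounds of the summands add up to at most $2a^{-10}\delta^{-2}/n$, the largest value arising from $v_{j-1}/\ell_j$. Hoeffding's inequality gives, for small $a$,

$$\mathbf P(x\text{ is not }k\text{-typical})\le10k\exp(-na^{10}\delta^4/100)\le10k\exp(-2ne^{-c/a}).\tag{9}$$

Let $f^{(k)}$ be obtained by starting the construction from $v_k$ and $X_k=0$, in place of $v_0$ and $X_0=0$. It depends only on $\xi_k,\dots,\xi_T$. It has the same germ as $f$ at every $k$-typical point and at every point with $\|x\|>a^{-3}$.

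Fix the random choices of a method making $T$ queries. Simulate it by answering its $j$th query with $f^{(T+1-j)}$, continuing arbitrarily if the answers become inconsistent. The $j$th simulated query is independent of $x^*,\xi_1,\dots,\xi_{T+1-j}$. By (9), outside an event of probability

$$10T^2\exp(-2ne^{-c/a}),$$

the $j$th query is $(T+1-j)$-typical or has norm greater than $a^{-3}$, for every $j$. The simulated and actual runs then coincide.

At all these queries $h\ge1-4\ell_1$, while $|h(0)-1|\le4\ell_1$. Hence none halves the residual. If $T\le\frac15\exp(ne^{-c/a})$, the success probability is at most $2/5$ on average over $f$, and therefore for some $f$. This proves Theorem 1. □

## 4. Proof of Theorem 2

We begin by showing that the turning rate in Lemma 2 is asymptotically the largest possible.

**LEMMA 4.** *Let $a$ be smaller than a suitable absolute constant, and let $f\in\mathcal F_n(a)$. Then $\operatorname{dist}(y,C)\le f(y)$ outside $C$. Moreover, there is a Borel field of unit vectors $w(y,r)$, defined for $0<r\le af(y)$, such that, with absolute implied constants:*

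*(i) $f(y+h)-f(y)=\langle w(y,r),h\rangle+O(ar)$ for $\|h\|\le2r$;*

*(ii) $\|w(y,r)-w(y',r)\|=O(a)$ for $\|y-y'\|\le r$;*

*(iii) the angle between $w(y,r)$ and $w(y,r')$ is at most $(1+O(a))\frac a\omega|\ln(r/r')|+O(a)$.*

*Proof.* Suppose that $f(x)>0$ and $f(x)+t\ge0$. For $0<\lambda<1$, let $x'$ minimize

$$|f(\cdot)-f(x)-t|+\lambda\|\cdot-x\|.$$

Comparison with points of $[x,x']$ shows that $f(x')$ lies between $f(x)$ and $f(x)+t$. Unless it equals the latter, $f(x')>0$ and $\partial f(x')$ contains a vector of norm at most $\lambda$, contradicting (3). Letting $\lambda\to1$, we find a point of level $f(x)+t$ within distance $|t|$ of $x$. This proves the distance bound.

Iterating with small increments and applying the Arzelà–Ascoli theorem, we obtain a $1$-Lipschitz curve with

$$\gamma(0)=y,\qquad f(\gamma(t))=f(y)+t,\qquad(|t|\le f(y)).$$

Let $\theta=\gamma'$, and let $\theta_\Delta$ be its mean over an interval $\Delta$. Since $f$ is $M$-Lipschitz, $1/M\le\|\theta_\Delta\|\le1$. Therefore

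$$\frac1{|\Delta|}\int_\Delta\|\theta-\theta_\Delta\|^2\le1-M^{-2}\le a^2.\tag{10}$$

Put $R=r/a$. Comparison with $\gamma(\pm R)$ gives

$$R-M\|R\theta_{[0,R]}-h\|\le f(y+h)-f(y)\le-R+M\|R\theta_{[-R,0]}+h\|.$$

For $\|v\|\le1$ we have $\|Rv+h\|\le R+\langle v,h\rangle+\|h\|^2/(2R)$. Together with (10), this shows that the normalization of $\theta_{[-R,R]}$ satisfies (i).

With the constant in (i) fixed, the unit vectors satisfying it form a nonempty compact set of diameter $O(a)$, depending on $(y,r)$ with closed graph. Take a Borel selection. Comparing (i) at $y$ and $y'$ gives (ii).

For (iii), let $\Delta=[-e^{-2\omega},1]$, and let $\ell(u)$ be $\ln|u|$ minus its mean on $\Delta$. On each side of zero the logarithm has variance $1$, and the two means differ by $2\omega$. Hence

$$\frac1{|\Delta|}\int_\Delta\ell^2=1+\frac{\omega^2}{\cosh^2\omega}=\omega^2.$$

Let $\bar\theta$ be the even part of $\theta$, and define

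$$Q(u)=\frac1{|\Delta|\omega^2}\int_{\Delta\cap\{|v|>u\}}\ell(v)\,dv,\qquad b(R)=\int_0^R\bar\theta(u)\,Q(u/R)\,\frac{du}u.$$

The function $Q(u)/u$ is square integrable on $(0,1)$ and, by Fubini's theorem, has integral $1$. Thus (10) gives $b(R)=w(y,aR)+O(a)$. Differentiation yields

$$Rb'(R)=\frac1{|\Delta|\omega^2}\int_\Delta\bar\theta(Ru)\ell(u)\,du.$$

By the Cauchy–Schwarz inequality and (10) on $\pm R\Delta$, this vector has norm at most $a/\omega$. Since $\|b\|\ge1-O(a)$, integration proves (iii). □

The next lemma accounts for the two right angles. We use Fejér's inequality [6]: if $c_0+2\sum_{k=1}^mc_k\cos kx\ge0$ for all $x$, then $c_1\le c_0\cos\frac\pi{m+2}$.

**LEMMA 5.** *For $0<\vartheta<\pi$ there are integers $m,J\geq1$ and $\varepsilon_0>0$ with the following property. Let $G,W_s,\mu_s$, $(0\le s\le J)$, lie in the unit ball of a real Hilbert space, with $\|W_s\|=1$. Suppose that the following hold up to errors $\varepsilon_0$:*

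*(a) $\|W_{s+1}-W_s\|\le\vartheta/m$;*

*(b) $\langle W_s-\mu_s,X\rangle=0$ for $X\in\{G,\mu_0,\dots,\mu_J\}$;*

*(c) $\langle W_k-G,\mu_j\rangle=0$ for $k>j$;*

*(d) $\langle W_k-G,W_j\rangle=0$ for $k>j+m$.*

*Then $\langle W_0,\mu_0\rangle\ge\varepsilon_0$.*

*Proof.* Take $m$ large, $J=\lceil m^{3/2}\rceil$, and $\alpha=\vartheta/m$. By compactness of the set of Gram matrices, it suffices to exclude the case in which (a)–(d) hold exactly and $\langle W_0,\mu_0\rangle\le0$. In that case (b) gives $\mu_0=0$.

Put $h_s=W_s-\mu_s$. By (a) and (b), the increments of both $h_s$ and $\mu_s$ have norm at most $\alpha$. By (b) and (c), $\mu_{s+1}-\mu_s$ is orthogonal to $\mu_{s-1}$. Hence $\|\mu_{s+1}\|^2\le\|\mu_s\|^2+3\alpha^2$, and

$$1-3J\alpha^2\le\|h_s\|^2\le1.$$

Also, $\langle h_k,h_j\rangle=\langle W_k-G,h_j\rangle=0$ for $k>j+m$.

Set $u_s=\sin(\pi s/J)h_s$. The nonnegative cosine polynomial $\|\sum_se^{isx}u_s\|^2$ has degree at most $m$, so Fejér's inequality gives

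$$\sum\|u_{s+1}-u_s\|^2\ge4\sin^2\frac\pi{2(m+2)}\sum\|u_s\|^2.$$

Since $\|u_{s+1}-u_s\|\le\alpha\sin(\pi s/J)+\pi/J$ and $\sum\sin^2(\pi s/J)=J/2$, we obtain

$$\alpha+\frac{\sqrt2\pi}J\ge2\sin\frac\pi{2(m+2)}\sqrt{1-3J\alpha^2}.$$

After multiplication by $m$, the two sides tend to $\vartheta$ and $\pi$. This is a contradiction for large $m$. □

We shall realize these vectors as random variables, in such a way that $\mu_0$ is a computable descent direction.

Let $a=c/\ln n$ and $\vartheta=c/(2\omega)<\pi$. Take $m,J,\varepsilon_0$ from Lemma 5, and fix $0<\beta<1/(6m)$ with $4\sqrt\beta<\varepsilon_0$. Below, implied constants depend only on $c$. Every $o(1)$ refers to $n\to\infty$ and is uniform in $f$ and in the rules introduced next.

At an infeasible point $x$, replace $f$ by $f(x+f(x)\,\cdot)/f(x)$. This preserves (3), so we may work at $0$ with $f(0)=1$. Put

$$r_s=n^{-1-s/(2m)},\qquad\tau=n^{-\beta},\qquad\rho_s=\tau^3r_s.$$

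Let $\mathcal K$ be the convex set of $n\times(n+1)$ matrices $[B,\mu]$ with $B$ symmetric and

$$B\succeq\frac{\mathrm{Id}}{2\sqrt n},\qquad\|B\|_F\le1,\qquad\|\mu\|\le1.$$

Let $Z_0,\dots,Z_J$ be independent standard Gaussian vectors in $\mathbb R^{n+1}$. Write $\mathbf E_s$ for integration over $Z_s,\dots,Z_J$.

A *rule of level $s$* is a Borel map $R(z_0,\dots,z_{s-1})\in\mathcal K$. Its *smoothing* is $\bar R(z)=\mathbf E R(z^*)$, where

$$z_j^*=\sqrt{1-\eta_{js}^2}\,z_j+\eta_{js}Z_j',\qquad\eta_{js}=\tau r_s/\rho_j<1,$$

and $Z'$ is an independent copy of $Z$. Differentiating the Gaussian density and applying Bessel's inequality gives

$$\frac{\partial\bar R}{\partial z_{ji}}=\frac{\sqrt{1-\eta_{js}^2}}{\eta_{js}}\,\mathbf E[R(z^*)Z'_{ji}],\qquad\sum_i\Big\|\frac{\partial\bar R}{\partial z_{ji}}\Big\|_F^2\le\frac2{\eta_{js}^2}.\tag{11}$$

A *configuration* is a list of smoothed rules $A_s=[B_s,\mu_s]$, one for each level $0\le s\le J$. It defines

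$$Y_0=0,\qquad Y_{s+1}=Y_s+\rho_sA_sZ_s,\qquad Y=Y_{J+1}.$$

Since $\rho_s/\eta_{js}=\tau^2\rho_j$, formula (11) shows that

$$\frac{\partial Y}{\partial Z_j}=\rho_j(A_j+D_j),\qquad\mathbf E_j\|D_j\|_F^2\le2J\tau^4.\tag{12}$$

Here $D_j$ is a sum of martingale differences, one for each level $s>j$. The same estimate holds for each $Y_s$ with $s>j$.

Let $g$ be the convolution of $f$ with the Gaussian of covariance $(r_J/n)^2\mathrm{Id}$. It is smooth and $M$-Lipschitz, and $\sup|g-f|=o(r_J)$. Set

$$G=\nabla g(Y)/M,\qquad W_s=w(Y_s,r_s).$$

The vector $W_s$ is defined with probability $1-o(1)$; elsewhere give it a fixed unit value. Since $\mathbf E\|Y_{s+1}-Y_s\|=o(r_s)$, Lemma 4 gives condition (a) in $L^2$, up to $o(1)$.

We allow two kinds of *moves* at level $s$. Each replaces $A_s$ by the smoothing of a new rule and leaves the other rules unchanged.

1. Choose $X\in\{\pm G,\pm\mu_0,\dots,\pm\mu_J\}$. Keep $B_s$, and replace $\mu_s$ by the projection of $\mu_s+\beta\mathbf E_sX$ onto the unit ball.

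2. Let $\tilde D_s$ consist of the first $n$ columns of $D_s$, and put
$$S_s=B_s^{-1}\,\mathbf E_s[\tilde D_s^\top\tilde D_s]\,B_s^{-1},\qquad P_s=S_s(S_s+\tau^2\mathrm{Id})^{-1}.$$
Keep $\mu_s$, and replace $B_s$ by
$$B'=\tfrac14\exp\big(\ln B_s+\tfrac12\beta(\ln n)P_s\big)+\frac{\mathrm{Id}}{2\sqrt n}.$$

We use two facts from [1]. The matrix logarithm is operator monotone and operator concave, and $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$. By the latter fact and (12), the exponential in the second move has squared Frobenius norm at most

$$\operatorname{tr}\big(B_s^2(\mathrm{Id}+\tau^{-1}P_s)\big)\le1+\tau^{-3}\operatorname{tr}(B_s^2S_s)\le1+2J\tau\le4.$$

Thus both moves produce rules with values in $\mathcal K$.

**LEMMA 6.** *For large $n$, some sequence of at most $L=(2+10/\beta^2)^{J+1}$ moves, starting from the constant rules $[\mathrm{Id}/\sqrt n,0]$, produces a configuration satisfying*

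$$|\mathbf E\langle W_s-\mu_s,X\rangle|\le\beta,\qquad\mathbf E\langle W_s,P_sW_s\rangle\le3\beta\tag{13}$$

*for all $s$ and all $X\in\{G,\mu_0,\dots,\mu_J\}$.*

*Proof.* Give a rule $[B,\mu]$ of level $s$ the *score*

$$\mathbf E\Big[\frac{\langle W_s,(\ln B)W_s\rangle}{\ln n}-\|W_s-\mu\|^2\Big]\in[-5,0].$$

We first show that smoothing lowers the score by at most $o(1)$. Join $Z$ to $Z^*$ by rotating each pair $(Z_j,Z_j')$ through the angle $\arcsin\eta_{js}$. Along this path, position and velocity are independent Gaussian vectors. Hence (12) gives

$$\mathbf E\|Y_s(Z^*)-Y_s(Z)\|^2=O\Big(\sum_{j<s}\eta_{js}^2\rho_j^2\Big)=O(\tau^2r_s^2).$$

By Lemma 4(ii), $\mathbf E\|W_s(Z^*)-W_s(Z)\|=o(1)$. The integrand of the score is concave in $[B,\mu]$ and uniformly Lipschitz in $W_s$. Jensen's inequality and the equality in law of $Z$ and $Z^*$ prove the assertion.

As long as possible, make a move that raises the score of its level by more than $\beta^2$ before smoothing. After smoothing, the gain exceeds $\beta^2/2$, and the scores at earlier levels are unchanged. The list of scores, rounded down to multiples of $\beta^2/2$, therefore increases lexicographically. The procedure stops within $L$ moves.

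Before smoothing, the two kinds of moves gain at least

$$2\beta\,\mathbf E\langle W_s-\mu_s,X\rangle-\beta^2\qquad\text{and}\qquad\frac\beta2\,\mathbf E\langle W_s,P_sW_s\rangle-\frac{\ln4}{\ln n},$$

respectively. At termination both are at most $\beta^2$, which gives (13). □

**LEMMA 7.** *Let $j<k\le J$, and let $e\in\mathbb R^{n+1}$ depend only on $Z_0,\dots,Z_{j-1}$. Suppose that*

$$\|A_je\|\le1,\qquad\mathbf E\|D_je\|^2=o(1),\qquad\sup\|e\|\,r_k/\rho_j=o(1).$$

*Then $\mathbf E\langle W_k-G,A_je\rangle=o(1)$.*

*Proof.* For $0\le t\le1$, obtain $Y^t$ from $Y$ by replacing $Z_j$ with $Z_j+t(r_k/\rho_j)e$. The density of the shifted Gaussian sequence relative to the original one is $1+o(1)$ in $L^2$, uniformly in $t$. Differentiating in $t$, changing measure, and using (12), we get

$$\mathbf E[g(Y^1)-g(Y)]=r_k\,\mathbf E\langle\nabla g(Y),A_je\rangle+o(r_k),$$

$$\mathbf E\|Y^1-Y-r_kA_je\|=o(r_k).$$

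Moreover, $\mathbf E\|Y-Y_k\|=o(r_k)$ and $\sup|g-f|=o(r_k)$. By Lipschitz continuity and Lemma 4(i), the first expectation also equals

$$\mathbf E[f(Y_k+r_kA_je)-f(Y_k)]+o(r_k)=r_k\,\mathbf E\langle W_k,A_je\rangle+o(r_k).$$

Since $M=1+o(1)$, the result follows. □

Take the configuration supplied by Lemma 6. Condition (b) of Lemma 5 follows from (13). Lemma 7, with $e$ the last coordinate vector, gives (c), because $r_k/\rho_j\le n^{3\beta-1/(2m)}=o(1)$.

For $k>j+m$, use instead $e=(B_j^{-1}\zeta,0)$ with $\zeta=(\mathrm{Id}-P_j)W_j$. Then

$$A_je=\zeta,\qquad\mathbf E_j\|D_je\|^2=\langle\zeta,S_j\zeta\rangle\le\tau^2,\qquad\|e\|r_k/\rho_j\le2n^{3\beta-1/(2m)}.$$

By (13), $\mathbf E\|W_j-\zeta\|^2\le3\beta$. Thus (d) holds with error at most $2\sqrt{3\beta}+o(1)<\varepsilon_0$.

Both $W_0=w(0,1/n)$ and $\mu_0$ are nonrandom. Lemmas 5 and 4(i) now yield

$$f(-\mu_0/n)\le1-(\varepsilon_0-o(1))/n.\tag{14}$$

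It remains to compute $\mu_0$. Call a function $F(z)$, possibly depending on $f$, *accessible* if the following holds for some constant $p$. We have $\|F(z)\|\le(n+\|z\|)^p$, and for each $\eta\in(0,1)$ a randomized procedure independent of $f$ estimates $F(z)$, with mean error at most $\eta(n+\|z\|)^p$, from $(n/\eta)^p$ values of $f$.

Estimates may be projected onto any closed convex set known to contain $F(z)$. Accessibility is therefore preserved, with a larger $p$, by sums, products, and polynomially bounded maps with polynomial Lipschitz constants on such sets. Sample averaging shows that it is preserved by Gaussian integration.

The gradient $\nabla g$ has a polynomial Lipschitz constant and is a Gaussian integral of differences of values of $f$. Derivatives of smoothed rules are Gaussian integrals by (11). The inverses, logarithms and exponentials in the moves have polynomial Lipschitz constants on their domains, since $\mathrm{Id}/(2\sqrt n)\preceq B_s\preceq\mathrm{Id}$ and $S_s\succeq0$. By induction, all rules obtained in at most $L$ moves are accessible, with $p$ depending only on $c$.

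The number of such move sequences also depends only on $c$. For each of them, estimate $\mu_0$ by a vector $\hat\mu_0$ with mean error $n^{-3}$, and evaluate $f(-\hat\mu_0/n)$. Move to the best point found. By (14) and Markov's inequality, with probability at least $1-n^{-2}$ the residual is multiplied by at most $1-\varepsilon_0/(2n)$.

Repeat $\lceil2n/\varepsilon_0\rceil$ times, stopping if a solution is reached. The residual is then halved with probability $1-O(1/n)$. This proves Theorem 2. □

## 5. Comments, applications and examples

### 5.1. *The unperturbed iteration can cycle*

Let $M>1$ and $\lambda\in[1,2]$. In the plane, start with $f(x)=\sqrt M(1+x_2)$ and the points $x^0=0$, $x^1=(\lambda/M,0)$. Apply Lemma 2, with $z=0$ and a sufficiently small parameter, in two small discs about these points. It turns the gradient to $-\sqrt Me_1$ at $x^0$ and to $\sqrt Me_1$ at $x^1$, without changing the values there.

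The resulting functional is smooth, satisfies (3), and has a half-plane as its solution set. Iteration (2) with $\lambda_k=\lambda$ alternates between $x^0$ and $x^1$ forever.

### 5.2. *Randomization is necessary*

For $n\ge3$ and $M>1$, every deterministic method needs more than $M^{n/2-1}$ queries to halve the residual in the worst case. This is superpolynomial for $a=c/\ln n$ with any fixed $c>0$. We adapt the resisting oracle of [10] and the spherical cap argument of [11].

Let $T\le M^{n/2-1}$. Choose $M_1=\sqrt{1+a_1^2}\in(1,M)$ with $\binom T2<M_1^{n-2}$, and put $b=\sqrt{M/M_1}$. Answer each query $x^j$ with the germ of $b(1+\langle e_1,x-x^j\rangle)$.

For a fixed $d\ne0$, a uniformly random unit vector $w\perp e_1$ satisfies $|\langle w,d\rangle|\ge(a_1/M_1)\|d\|$ with probability at most $M_1^{2-n}$. Hence some $w$ avoids this event for all nonzero differences of queries.

Let $\Pi$ be the projection onto $w^\perp$. Lipschitz extension and mollification give a smooth $a_1$-Lipschitz function $\varphi$ equal to $\langle w,x^j\rangle$ near each $\Pi x^j$. The functional

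$$b\big(1+\langle w,x\rangle-\varphi(\Pi x)\big)$$

has gradient norms in $[b,bM_1]\subset(1,M)$. Near each query, turn its gradient from $bw$ to $be_1$ by Lemma 2, with a sufficiently small parameter. For $z$, use the squared norm of the remaining rescaled coordinates, followed by three zeros. The resulting functional satisfies (3), reproduces all the answers, and has the same value at every query.

### 5.3. *A perturbed iteration converges for $c<c_*/2$*

In (2), take $\lambda_k=\lambda\in(0,2]$ and $\nu^k=\nabla f(y^k)$, where $y^k$ is uniform in the ball of radius $r=af(x^k)/4$ about $x^k$. Almost surely, every $f_i$ attaining the maximum at $y^k$ has this gradient, so no regularity hypothesis is needed.

Let $f\in\mathcal F_n(a)$ with $a$ small, and suppose that $\vartheta=a\ln n/(2\omega)\le\pi/2$. Writing $d_k=\operatorname{dist}(x^k,C)$, we have

$$\mathbf E[d_{k+1}^2\mid x^k]\le\big(1-2\lambda\cos\vartheta+\lambda^2+O(a)\big)d_k^2.\tag{15}$$

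To prove this, suppose $d_k>0$, let $z$ be a nearest solution, and put $e=(x^k-z)/d_k$. We have $d_k\le f(x^k)\le Md_k$ and, for $\|h\|\le r$,

$$f(x^k+h)\le M\|x^k+h-z\|\le f(x^k)+\langle e,h\rangle+O(ar).$$

Lemma 4(i) therefore gives $e=w(x^k,r)+O(a)$.

The mean of $\langle\nabla f,e\rangle$ along a chord $[y,y+se]$ of the ball is $\langle w(y,s),e\rangle+O(a)$. The chord through $y^k$ has length $s\ge r\sqrt q$, where $q=1-\|y^k-x^k\|/r$ satisfies $\mathbf P(q\le u/n)\le u$. By Lemma 4, the angle between $w(y,s)$ and $e$ is at most

$$\vartheta+O\big(a+a\ln^+(1/(nq))\big),$$

and the error term has mean $O(a)$. Hence $\mathbf E\langle\nu^k,e\rangle\ge\cos\vartheta-O(a)$. Expanding $\|x^{k+1}-z\|^2$ proves (15).

Thus, for $a=c/\ln n$ with fixed $c<c_*/2$, every fixed $0<\lambda<2\cos(\pi c/c_*)$ makes $\mathbf E d_k^2$ decrease geometrically for large $n$, at a rate independent of $n$.

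### 5.4. *What remains open*

The exponent in Theorem 2 is very large, and that method serves only to locate the threshold. We do not know whether a simple iteration works for $c_*/2\le c<c_*$. Nor do we determine the complexity at $c=c_*$, or whether the exponent $1-c_*/c$ above the threshold is optimal.
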